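# Online particle approximation of stable nonlinear recursions: the multilevel PaRIS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PaRIS smoother replaces the $N^2$ pairwise terms of a particle recursion by a few random draws per particle. This relies on the recursion being linear in the statistic that it propagates. We remove that restriction. We consider recursions $u_{t+1}(x)=\int\psi_t(x,x',u_t(x'))\,\mu_t(dx')$ on a general state space, where $\mu_t$ can be sampled, and $\psi_t$ can be evaluated and is bounded and Lipschitz in its vector-valued last argument. If the exact recursion forgets its initial condition at a summable rate, our online algorithm has root mean square error $O(N^{-1/2})$, uniformly in time, at cost $O(N\log^2N)$ per step. If the derivative of the nonlinearity has modulus of continuity $\omega$, then $\log N$ is replaced by $1+\int_{N^{-1/2}}^1\omega(r)\,dr/r$. This cost is optimal in the worst case, so linear cost is attainable on such a class exactly when $\omega$ satisfies Dini's condition. We apply the results to nonlinear smoothing in strongly mixing hidden Markov models. For finite-action discounted control with bounded, computable transition densities, they give the value of any state to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, against order $\varepsilon^{-4}$ for random grid methods.

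## 1 Introduction

This paper concerns the Monte Carlo solution, online and over long horizons, of recursions

$$
u_0\equiv0,\qquad u_{t+1}(x)=\int\psi_t\big(x,x',u_t(x')\big)\,\mu_t(dx')\qquad(t\in\mathbb N). \tag{1.1}
$$

Here the $\mu_t$ are probability measures on a measurable space $\mathsf X$, and the unknowns are functions $u_t:\mathsf X\to\mathbb R^d$. No regularity in $x$ or $x'$ is assumed.

The example that motivates us is forward smoothing in a hidden Markov model (HMM) with states $X_t$ and observations $Y_t$. The smoothed expectation of an additive functional $\sum_{s<t}\tilde h_s(X_s,X_{s+1})$ is the filter expectation of a statistic $T_t$ that satisfies

$$
T_{t+1}(x)=\mathbb E\big[T_t(X_t)+\tilde h_t(X_t,x)\mid X_{t+1}=x,\ Y_{0:t}\big]. \tag{1.2}
$$

Solving (1.2) on clouds of $N$ particles takes $N^2$ operations per step. Olsson and Westerborn [15] showed that two random terms per particle suffice for consistency and long-term stability.

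Their algorithm, PaRIS, carries statistics that remain noisy however large $N$ is. The noise does no harm because (1.2) is affine in $T_t$. It turns into bias as soon as the recursion contains a maximum, a ratio or another nonlinear operation, as it does in robust smoothing, optimal stopping and stochastic control. We ask whether linearity is really what makes the quadratic cost avoidable. The answer is that nonlinearity costs at most a squared logarithm, whatever the length of the recursion.

### 1.1 Previous work

The quadratic-cost implementation of (1.2) is studied in [11]. Dau and Chopin [9] prove non-asymptotic stability for PaRIS and for a broad family of sparse backward kernels, again for additive functionals. Backward importance sampling [14] introduces a nonlinearity through self-normalization, and is biased when the number of draws is fixed.

For Bellman equations, the counterparts of the quadratic smoother are Rust's random grid [17] and the stochastic mesh [7]. Their general complexity bounds are of order $\varepsilon^{-4}$ for control on compact spaces [4, 17], and $\varepsilon^{-4}\log^{D+2}(1/\varepsilon)$ for optimal stopping in $\mathbb R^D$ [3]. Better exponents are available under margin conditions [2].

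A second family of methods needs only a simulator and builds a tree of samples. Syed and Wang [19] reach cost $\varepsilon^{-2}$ for smooth nonlinearities and $\varepsilon^{-2-\eta}$, for any $\eta>0$, for Lipschitz ones. Their constants grow exponentially with the depth; see [18, 21] for later developments. The multilevel method of [1] has cost $\varepsilon^{-c}$, with $c$ depending on the discount factor. The cost of evaluating a discounted value function at one state is also the subject of the preprint [22], with which we attempt no comparison.

### 1.2 Our approach

We let the number of backward draws vary among the particles. A particle of *level* $m$ makes $2^m$ draws and records how much the nonlinearity is affected by using only half of them. High levels are sparsely populated. The cloud represents a signed measure, and the next generation makes its draws from that measure.

Two ingredients are borrowed: antithetic multilevel differences [5, 8, 12], and the random choice of a level [5, 16]. Signed multilevel particle approximations have been propagated before, with levels indexing a time discretization or a likelihood approximation [13, 20].

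The new step is to combine these ingredients with the reuse of stored statistics that underlies PaRIS. In a tree, choosing level $m$ means growing $2^m$ new subtrees, so high levels must be chosen exponentially rarely. In a stored cloud, choosing a level is a look-up, and we can choose level $m$ with probability of order $m^{-2}$. This keeps the moments of the draws bounded over any number of generations.

Let $\omega$ measure the smoothness of the nonlinearity, with $\omega\equiv1$ for Lipschitz functions, and put

$$
I(\varepsilon)=1+\int_\varepsilon^1\frac{\omega(r)}r\,dr .
$$

For bounded, Lipschitz integrands that can be evaluated pointwise, we prove the following.

- At cost $O(N\,I(N^{-1/2})^2)$ per step, the algorithm follows the exact recursion with a one-step error $O(N^{-1/2})$ at all times. No stability is needed for this.
- If the exact recursion forgets at a summable rate, the total error is $O(N^{-1/2})$ uniformly in time. Monotonicity, convexity and positivity play no role.
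- If the integrands also have bounded second derivatives, the cost is $O(N)$. Sums of $t$ outputs then have mean absolute error $O(\sqrt{t/N}+t/N)$.
- In the worst case over this class, every algorithm needs order $\varepsilon^{-2}I(\varepsilon)^2$ evaluations per step for accuracy $\varepsilon$.

### 1.3 Outline

Section 2 fixes the setting. Section 3 presents the algorithm and the main results, and Section 4 applies them to smoothing, control and stopping. Section 5 concludes. The proofs are in Appendix A and use two technical lemmas from Appendix B.

## 2 Preliminaries

### 2.1 Notation

All functions are jointly measurable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\|u\|_\pi=(\int|u|^2d\pi)^{1/2}$. The supremum norm is $\|\cdot\|_\infty$, and $\operatorname{osc}h=\sup h-\inf h$. For $f$ defined on $\mathsf X\times\mathbb R^d$, set

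$$
\mu_t[f,u]=\int f(x,u(x))\,\mu_t(dx).
$$

The constant $C$ may change from line to line. It is absolute unless we say what it depends on.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r$ is nonincreasing. Thus

$$
\omega(r)\ge r\wedge1,\qquad \omega(\lambda r)\le(1\vee\lambda)\,\omega(r). \tag{2.1}
$$

A map $f$ between Euclidean spaces is *$\omega$-regular with bound $G$* if, for all $u$ and $v\neq0$,

$$
|f(u)|\le G,\quad |f(u+v)-f(u)|\le G|v|,\quad |f(u+v)+f(u-v)-2f(u)|\le2G|v|\,\omega(|v|). \tag{2.2}
$$

For $\omega\equiv1$ the last condition follows from the second. It also holds if the derivative of $f$ has modulus of continuity $2G\omega$.

### 2.2 Nonlinear recursions

Write (1.1) as $u_{t+1}=\Phi_tu_t$. Set $\Phi_{s,t}=\Phi_{t-1}\circ\cdots\circ\Phi_s$, with $\Phi_{t,t}$ the identity. Any transition density is part of $\psi_t$.

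We assume that $\mu_t$ can be sampled, and we measure cost by the number of evaluations of the $\psi_t$. For fixed $d$, our algorithm uses a proportional number of samples and arithmetic operations.

### 2.3 Particle approximations with a common number of draws

The *dense* particle method replaces each $\mu_t$ by an $N$-point approximation. Accuracy $\varepsilon$ requires $N$ of order $\varepsilon^{-2}$ in general, so a step costs order $\varepsilon^{-4}$.

The direct analogue of PaRIS averages $\tilde N$ randomly selected terms for each particle. Suppose that $\psi_0$ depends only on $x'$ and equals $\pm1$ with equal $\mu_0$-probabilities, and let $\psi_1(x,x',u)=|u|\wedge1$. Then $u_2=0$. As $N\to\infty$, however, the average of the particle statistics at time 2 tends to the expected modulus of a mean of $\tilde N$ random signs. This is of order $\tilde N^{-1/2}$. The method therefore needs $\tilde N$ of order $\varepsilon^{-2}$ and gains nothing over the dense one.

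## 3 Main results

### 3.1 The multilevel PaRIS algorithm

Fix a modulus $\omega$ and a size parameter $N=2^L$. For $0\le m\le L$, define

$$
\omega_m=\omega(2^{-m/2}),\qquad \Omega=\sum_{k=0}^L\omega_k,\qquad N_m=\lceil N\Omega\,\omega_m2^{-m}\rceil . \tag{3.1}
$$

We use the notation $\omega_m$ also for $m>L$. Let $p_m=1/\{(m+1)(m+2)\}$ for $m<L$, and $p_L=1/(L+1)$. These numbers sum to one and satisfy $p_m\ge(m+2)^{-2}$.

The cloud at time $t$ contains $N_m$ particles of level $m$. A particle of level zero is a pair $(\xi,\tau)\in\mathsf X\times\mathbb R^d$. A particle of positive level is a triple $(\xi,\tau^+,\tau^-)$. The $i$th particle of level $m$ acts on a function $f$ by

$$
\Delta_t^{m,i}f=
\begin{cases}
f(\xi,\tau), & m=0,\\[2pt]
f\big(\xi,\tfrac{\tau^++\tau^-}2\big)-\tfrac12f(\xi,\tau^+)-\tfrac12f(\xi,\tau^-), & m\ge1 .
\end{cases} \tag{3.2}
$$

The estimators of $\mu_t[f,u_t]$ and $u_{t+1}(x)$ are

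$$
\Pi_tf=\sum_{m=0}^L\frac1{N_m}\sum_{i=1}^{N_m}\Delta_t^{m,i}f,
\qquad
\hat u_{t+1}(x)=\Pi_t\psi_t(x,\cdot,\cdot).
$$

We also set $\hat u_0\equiv0$.

The algorithm does not compute $\hat u_{t+1}$ at the new particles. It uses *backward draws* instead. To make one at $x$ from cloud $t$, choose a level $M$ with law $(p_m)$ and an index $J$ uniformly from $\{1,\dots,N_M\}$, and return

$$
R_t(x)=p_M^{-1}\,\Delta_t^{M,J}\psi_t(x,\cdot,\cdot). \tag{3.3}
$$

This takes at most three evaluations of $\psi_t$. Given the cloud, its mean is $\hat u_{t+1}(x)$.

**Algorithm 1 (multilevel PaRIS, from time $t$ to $t+1$).** Independently for each $0\le m\le L$ and $1\le i\le N_m$:

1. Draw a location $\xi\sim\mu_{t+1}$, independently of the past.
2. Make $2^m$ conditionally independent backward draws at $\xi$ from cloud $t$.
3. If $m=0$, store $\xi$ and the draw $\tau$. Otherwise, store $\xi$ and the averages $\tau^+$ and $\tau^-$ of the first and second halves of the draws.

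Then discard cloud $t$.

At time zero, the locations are independent draws from $\mu_0$ and all statistics are zero. We write $\mathcal F_t$ for the $\sigma$-field generated by the clouds up to time $t$, with $\mathcal F_{-1}$ trivial.

If $f$ is affine in its second argument, all terms (3.2) of positive level vanish. This is why linear recursions need no corrections.

### 3.2 Theoretical results

#### 3.2.1 The one-step error

**Assumption 1.** Each $\psi_t(x,x',\cdot)$ is $\omega$-regular with bound $G_t(x,x')$. There is a function $W:\mathsf X\to[1,\infty)$ such that

$$
\int G_t(x,x')^4\,W(x')\,\mu_t(dx')\le W(x)^4\qquad(t\in\mathbb N,\ x\in\mathsf X).
$$

If $G_t\equiv\kappa\ge1$, one may take $W\equiv\kappa^{4/3}$. A nonconstant $W$ accommodates unbounded kernels. The algorithm uses neither $G_t$ nor $W$.

**Theorem 1.** *Let Assumption 1 hold. Let $f(x,\cdot)$ be $\omega$-regular with bound $G_f(x)$, where $\|G_fW^2\|_{\mu_t}<\infty$. Put $e_t(f)=\Pi_tf-\mu_t[f,\hat u_t]$. Then*

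$$
\|e_t(f)\|_2\le\frac{C\,\|G_fW^2\|_{\mu_t}}{\sqrt N},
\qquad
\big\|\mathbb E[e_t(f)\mid\mathcal F_{t-1}]\big\|_2\le\frac{C\,\omega(N^{-1/2})\,\|G_fW^2\|_{\mu_t}}{\sqrt N},
$$

*with an absolute constant $C$. In particular, with $V_t(x)=\|G_t(x,\cdot)W^2\|_{\mu_t}$,*

$$
\|\hat u_{t+1}(x)-\Phi_t\hat u_t(x)\|_2\le C\,V_t(x)/\sqrt N . \tag{3.4}
$$

*The size parameter may vary from cloud to cloud. In that case $N$ is the parameter of cloud $t$.*

#### 3.2.2 Time-uniform bounds

The next assumption concerns only the exact recursion.

**Assumption 2.** Each $\psi_t(x,x',\cdot)$ is $\omega$-regular with a common bound $\kappa\ge1$. There are numbers $\beta_k\ge0$, with $\beta_0=1$ and $S=\sum_{k\ge0}\beta_k<\infty$, such that

$$
\|\Phi_{s,t}u-\Phi_{s,t}u'\|_{\mu_t}\le\beta_{t-s}\|u-u'\|_{\mu_s}
$$

for all $s\le t$ and all $u,u'\in L^2(\mu_s;\mathbb R^d)$.

**Theorem 2.** *Let Assumption 2 hold, and let each $f(x,\cdot)$ be $\omega$-regular with bound $\kappa$. Then*

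$$
\sup_{t}\big\|\Pi_tf-\mu_t[f,u_t]\big\|_2\le\frac{C\kappa^5S}{\sqrt N},
\qquad
\sup_{t,x}\|\hat u_t(x)-u_t(x)\|_2\le\frac{C\kappa^5S}{\sqrt N}.
$$

For smooth recursions, errors made at different times partly cancel, as they do for PaRIS.

**Theorem 3.** *Let Assumption 2 hold with $\omega(r)=r\wedge1$. Suppose that $\psi_t$ and the real-valued functions $f_t$ are twice continuously differentiable in their last argument, with values and first two derivatives bounded in norm by $\kappa$. Then, for all $t\geq1$,*

$$
\mathbb E\Big|\sum_{s=0}^{t-1}\big(\Pi_sf_s-\mu_s[f_s,u_s]\big)\Big|\le C\Big(\sqrt{\frac tN}+\frac tN\Big),
$$

*where $C$ depends only on $\kappa$ and $S$.*

#### 3.2.3 Computational complexity

By (3.1), a cloud has at most $3N\Omega$ particles. A step makes

$$
\sum_{m=0}^LN_m2^m\le N\Omega^2+2N\le3N\Omega^2
$$

backward draws, and this number is deterministic. Monotonicity of $\omega$ gives $\Omega\le3I(N^{-1/2})$. Also, $I(\varepsilon/\lambda)\le(1+\log\lambda)I(\varepsilon)$ for $\lambda\ge1$. Hence, for fixed $\kappa$ and $S$, Theorem 2 gives accuracy $\varepsilon$ at all times at cost $O(\varepsilon^{-2}I(\varepsilon)^2)$ per step.

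No algorithm improves this order, even offline and with unlimited memory.

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\omega$ be a modulus, $0<\varepsilon<\varepsilon_0$ and $T\ge1$. There is a finite family of recursions on a common finite space, with uniform $\mu_t$ and $d=2$, that satisfy Assumption 2 with $\kappa=2$ and $S\le2$, and for which the following holds.*

*Suppose that a randomized, adaptive algorithm accesses the recursion through evaluations of the $\psi_t$. Suppose that, for every member of the family, it estimates each of $u_2(x),\dots,u_{T+1}(x)$ at a fixed $x$ with root mean square error at most $\varepsilon$. Then, for some member, its expected number of evaluations is at least*

$$
c\,T\,\varepsilon^{-2}I(\varepsilon)^2 .
$$

**Corollary 5.** *Fix upper bounds, both at least 2, on $\kappa$ and $S$. Over the recursions satisfying Assumption 2 within these bounds, the optimal worst-case cost per step is of order $\varepsilon^{-2}I(\varepsilon)^2$. For Lipschitz nonlinearities this is $\varepsilon^{-2}\log^2(1/\varepsilon)$. It is of order $\varepsilon^{-2}$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$.*

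In the family of Theorem 4, each output involves a single nonlinear layer. Thus a step of a stable recursion of any length costs, up to constants, no more than one nested expectation. The statement is about a class of functions. The modulus does not determine the optimal cost for an individual nonlinearity, even with one layer [23].

## 4 Applications

### 4.1 Nonlinear smoothing in hidden Markov models

Consider an HMM with transition density $q$ with respect to a probability measure $\mu$. Fix the observations, and denote the likelihood functions by $g_t$ and the filter distributions by $\phi_t$. Given functions $k^1,\dots,k^A$ on $\mathsf X^2$, define backward kernels

$$
B_t^a(x,dx')\propto k^a(x',x)\,\phi_t(dx').
$$

Let $H:\mathbb R^A\to\mathbb R$ be nondecreasing in each coordinate, with $H(0)=0$ and $H(z+c\mathbf 1)=H(z)+c$ for all $c\in\mathbb R$. Starting from $T_0=0$, put

$$
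T_{t+1}(x)=H\Big(\Big(\int\{T_t(x')+\tilde h_t(x',x)\}\,B^a_t(x,dx')\Big)_{a\le A}\Big),
\qquad \Lambda_t=\phi_tT_t . \tag{4.1}
$$

For $A=1$ and $k^1=q$ this is (1.2). For $H=\max$, it is a robust version of smoothing: $\Lambda_t$ is the largest expectation of the additive functional over backward chains that start from $\phi_t$ and may switch among the $A$ kernels.

**Corollary 6.** *Suppose that $q$, $g_t$ and $k^a$ take values in $[\delta,1/\delta]$ for some $\delta\in(0,1)$, and that $|\tilde h_t|\le1$. Suppose that $H$ satisfies the last inequality in (2.2) for some $G$. Then Algorithm 1, run on the output of an $N$-particle bootstrap filter, gives online estimates $\hat\Lambda_t$ at cost $O(N\,I(N^{-1/2})^2)$ per step, and*

$$
\sup_t\big\|(\hat\Lambda_{t+1}-\hat\Lambda_t)-(\Lambda_{t+1}-\Lambda_t)\big\|_2\le C/\sqrt N .
$$

*If $H$ has bounded continuous second derivatives, take $\omega(r)=r\wedge1$. The cost is then $O(N)$, and*

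$$
\mathbb E|\hat\Lambda_t-\Lambda^N_t|\le C(\sqrt{t/N}+t/N).
$$

*Here $\Lambda_t^N$ is the quadratic-cost estimator obtained by replacing the filters in (4.1) by their particle approximations. The constants depend only on $\delta$, $A$ and the bounds on $H$.*

### 4.2 Discounted dynamic programming

Let $P_1,\dots,P_A$ be Markov kernels on $\mathsf X$, and consider the equation

$$
v(x)=H\big(x,(P_av(x))_{a\le A}\big). \tag{4.2}
$$

**Corollary 7.** *Suppose that each $P_a$ has a computable density $k_a\le\kappa$ with respect to a probability measure $\mu$ that can be sampled. Let $H(x,\cdot)$ be computable, $\omega$-regular with bound $\kappa$, and $\gamma$-Lipschitz for the maximum norm, where $\gamma\in[1/2,1)$. Let $v$ be the bounded solution of (4.2). For $\varepsilon\in(0,1/2)$, there is an estimator with $\sup_x\|\hat v(x)-v(x)\|_2\le\varepsilon$ whose construction and evaluation at one point cost at most*

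$$
C(1-\gamma)^{-3}\,\varepsilon^{-2}\,I\big((1-\gamma)\varepsilon\big)^2 .
$$

*The constant $C$ depends only on $A$ and $\kappa$.*

For a Markov decision process with rewards $r\in[0,1]$, take $H(x,z)=\max_a\{(1-\gamma)r(x,a)+\gamma z_a\}$, truncated to $[0,1]$. For fixed $\gamma$ the cost is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. With a soft maximum of fixed temperature and a smooth truncation, as in logit choice models, it is $O(\varepsilon^{-2})$.

Rust's bound of order $\varepsilon^{-4}$ controls the expected supremum of the error, under Lipschitz conditions in $x$. Ours controls the error at each state and needs no continuity in $x$.

### 4.3 Optimal stopping on an unbounded space

**Corollary 8.** *Let $(X_s)$ be a Markov chain on $\mathbb R^D$ started at $x_0$. Suppose that it has a bounded, computable Lebesgue transition density $p$ with*

$$
\sup_x\int|x'-x|^{5D+15}\,p(x,x')\,dx'<\infty .
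$$

*Let the rewards be computable and satisfy $0\le r_s(x)\le c(1+|x|)$. For $\varepsilon\in(0,1/2)$, the supremum of $\mathbb E\,r_\sigma(X_\sigma)$ over stopping times $\sigma\le T$ can be estimated with root mean square error $\varepsilon$ at cost at most*

$$
C\,T^{C}\,\varepsilon^{-2}\log^2(1/\varepsilon),
$$

*where $C$ depends only on $D$, $x_0$ and the stated bounds.*

This includes the discrete-time chains with Gaussian upper bounds considered in [3].

## 5 Conclusions

The saving achieved by PaRIS does not depend on linearity. Every stable recursion (1.1) with bounded, Lipschitz, computable integrands can be followed indefinitely at Monte Carlo accuracy, at a cost within a squared logarithm of linear. In the worst case, the overhead is bounded exactly when Dini's condition holds.

The method needs pointwise access to transition densities. Its constants are polynomial in the density bounds, and these bounds can themselves grow exponentially with the dimension [6]. We do not claim that the dependence on $\kappa$, $S$ or the horizon is optimal. Nor does Theorem 4 show that both logarithms are needed for the particular nonlinearity $\max$. We have not studied the algorithm numerically.

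## Appendix A. Proofs

### A.1 Two preliminary lemmas

Fix $t$ and $x$. Let $R^1,R^2,\dots$ be conditionally independent backward draws at $x$ from cloud $t-1$, all equal to zero if $t=0$. Set $s_t(x)=\|R^1\|_4$. For a function $f$ on $\mathbb R^d$, let $\Delta_mf$ be the quantity (3.2) formed from the first $2^m$ draws. This makes sense for every $m\ge0$.

**Lemma 9.** *Let $f$ be $\omega$-regular with bound $G$, and write $s=s_t(x)$. Then:*

1. *$\sum_{m\ge0}\mathbb E[\Delta_mf\mid\mathcal F_{t-1}]=f(\hat u_t(x))$ almost surely;*
2. *$\mathbb E|\Delta_mf|^4\le16\,G^4s\,2^{-m/2}$ for $m\ge1$;*
3. *$\mathbb E|\Delta_mf|^2\le20\,G^2(1\vee s)^4\,2^{-m}\omega_m^2$ for $m\ge0$.*

*Proof.* The sum in (1), taken up to $m$, telescopes to $\mathbb E[f(2^{-m}\sum_{k\le2^m}R^k)\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the draws are i.i.d., take finitely many values and have mean $\hat u_t(x)$. The law of large numbers and bounded convergence give (1).

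For $m\ge1$, put

$$
D=\frac{\tau^+-\tau^-}2=2^{-m}\sum_{k=1}^{2^{m-1}}\big(R^k-R^{k+2^{m-1}}\big).
$$

Centered i.i.d. vectors $Z_1,\dots,Z_n$ satisfy $\mathbb E|\sum_kZ_k|^4\le3n^2\,\mathbb E|Z_1|^4$, as one sees by expanding the fourth power. Applying this conditionally on $\mathcal F_{t-1}$ and taking expectations gives $\|D\|_4\le2s\,2^{-m/2}$.

By (2.2),

$$
|\Delta_mf|\le G\min\{2,\ |D|\,\omega(|D|)\}.
$$

Thus $|\Delta_mf|^4\le8G^4|D|$, which proves (2).

By (2.1), $\omega(|D|)\le\omega_m(1\vee2^{m/2}|D|)$. Therefore

$$
\mathbb E|\Delta_mf|^2\le G^2\omega_m^2\big(\mathbb E|D|^2+2^m\,\mathbb E|D|^4\big)\le G^2\omega_m^2\,2^{-m}(4s^2+16s^4).
$$

This proves (3) for $m\ge1$. For $m=0$, use $|\Delta_0f|\le G$. ∎

Part (2) bounds a fourth moment by the *first* power of $s$. This prevents noise from building up between generations.

**Lemma 10.** *Under Assumption 1, $s_t(x)\le c_*W(x)$ for all $t$ and $x$, with an absolute constant $c_*\geq1$.*

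*Proof.* By (3.3),

$$
s_{t+1}(x)^4=\sum_{m=0}^Lp_m^{-3}\,\mathbb E\big|\Delta_t^{m,1}\psi_t(x,\cdot,\cdot)\big|^4 .
$$

The location of a particle in cloud $t$ is independent of $\mathcal F_{t-1}$. Conditioning on this location and using Lemma 9(2), we obtain

$$
\begin{aligned}
s_{t+1}(x)^4&\le\int G_t(x,x')^4\Big(8+16\,s_t(x')\sum_{m\ge1}(m+2)^62^{-m/2}\Big)\mu_t(dx')\\
&\le c_0\int G_t(x,x')^4\,(1+s_t(x'))\,\mu_t(dx'),
\end{aligned}
$$

where $c_0\geq1$ is absolute. Set $c_*=(2c_0)^{1/3}$. If $s_t\le c_*W$, then Assumption 1 gives $s_{t+1}^4\le2c_0c_*W^4=c_*^4W^4$. Since $s_0=0$, the claim follows by induction. The sizes of the clouds did not enter the argument. ∎

### A.2 Proof of Theorem 1

The particles of cloud $t$ are independent given $\mathcal F_{t-1}$. By Lemmas 9(3) and 10,

$$
\mathbb E\big|\Pi_tf-\mathbb E[\Pi_tf\mid\mathcal F_{t-1}]\big|^2
\le\sum_{m=0}^L\frac{\mathbb E|\Delta_t^{m,1}f|^2}{N_m}
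\le C\|G_fW^2\|_{\mu_t}^2\sum_{m=0}^L\frac{2^{-m}\omega_m^2}{N_m}.
$$

By (3.1), the last sum is at most $\sum_{m\le L}\omega_m/(N\Omega)=1/N$.

By Lemma 9(1),

$$
\mathbb E[e_t(f)\mid\mathcal F_{t-1}]=-\int\sum_{m>L}\mathbb E[\Delta_mf(x,\cdot)\mid\mathcal F_{t-1}]\,\mu_t(dx),
$$

where the draws inside the integral are made at $x$. By Minkowski's inequality and Lemmas 9(3) and 10, its $L^2$ norm is at most

$$
C\int G_fW^2\,d\mu_t\,\sum_{m>L}2^{-m/2}\omega_m\le C\|G_fW^2\|_{\mu_t}\,2^{-L/2}\omega_L .
$$

This is the second bound of the theorem. The first follows by adding the two estimates. Taking $f=\psi_t(x,\cdot,\cdot)$ gives (3.4). ∎

### A.3 Proof of Theorem 2

Any sequence of functions $v_t$ with $v_0=0$ satisfies

$$
v_t-u_t=\sum_{s=1}^t\big\{\Phi_{s,t}v_s-\Phi_{s,t}(\Phi_{s-1}v_{s-1})\big\}. \tag{A.1}
$$

Apply this to $v_t=\hat u_t$, and let $N_{(s)}$ be the size parameter of cloud $s$. With $W=\kappa^{4/3}$ we have $V_t=\kappa^{11/3}$. Assumption 2 and (3.4) give

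$$
\big(\mathbb E\|\hat u_t-u_t\|_{\mu_t}^2\big)^{1/2}\le C\kappa^{11/3}\sum_{s=1}^t\beta_{t-s}N_{(s-1)}^{-1/2}.
$$

Moreover, $|\mu_t[f,\hat u_t]-\mu_t[f,u_t]|\le\kappa\|\hat u_t-u_t\|_{\mu_t}$. Together with Theorem 1, this yields

$$
\big\|\Pi_tf-\mu_t[f,u_t]\big\|_2\le C\kappa^5\Big(N_{(t)}^{-1/2}+\sum_{s=1}^t\beta_{t-s}N_{(s-1)}^{-1/2}\Big). \tag{A.2}
$$

For constant $N$ this gives the first claim. The second is the case $f=\psi_t(x,\cdot,\cdot)$. ∎

### A.4 Proof of Theorem 3

In this proof, constants may depend on $\kappa$ and $S$. On the Hilbert space $L^2(\mu_s;\mathbb R^d)$, define

$$
\Psi_s(u)=\mu_s[f_s,u],\qquad \Xi_s=\sum_{r=s}^{t-1}\Psi_r\circ\Phi_{s,r},\qquad \Xi_t=0 .
$$

By Taylor's formula and the Cauchy–Schwarz inequality, $\Psi_s$ and $\Phi_s$ are Fréchet differentiable with $\kappa$-Lipschitz derivatives. Assumption 2 gives $\|D\Phi_{s,r}\|\le\beta_{r-s}$, and hence $\|D\Xi_s\|\le\kappa S$.

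Let $v_r=\Phi_{s,r}v$ and $v'_r=\Phi_{s,r}v'$. Differentiating $\Xi_r=\Psi_r+\Xi_{r+1}\circ\Phi_r$ and iterating shows that $D\Xi_s(v)-D\Xi_s(v')$ equals

$$
\sum_{r=s}^{t-1}\Big\{D\Psi_r(v_r)-D\Psi_r(v_r')+D\Xi_{r+1}(v_{r+1})\big(D\Phi_r(v_r)-D\Phi_r(v_r')\big)\Big\}\,D\Phi_{s,r}(v').
$$

Its norm is at most $\kappa(1+\kappa S)S^2\|v-v'\|_{\mu_s}$. So the derivatives $D\Xi_s$ are Lipschitz, uniformly in $s$ and $t$.

The error in the theorem equals

$$
\sum_{s=0}^{t-1}\big\{e_s(f_s)+\Xi_{s+1}(\hat u_{s+1})-\Xi_{s+1}(\Phi_s\hat u_s)\big\}.
$$

Put $\eta_s=\hat u_{s+1}-\Phi_s\hat u_s$. The $s$th summand is

$$
Z_s=e_s(f_s)+D\Xi_{s+1}(\Phi_s\hat u_s)\,\eta_s
$$

plus a remainder bounded by $C\|\eta_s\|^2_{\mu_{s+1}}$. By (3.4), this bound has expectation at most $C/N$.

The derivative in $Z_s$ is $\mathcal F_{s-1}$-measurable. Theorem 1, with $\omega(N^{-1/2})=N^{-1/2}$, therefore gives

$$
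\|Z_s\|_2\le C/\sqrt N,\qquad \|\mathbb E[Z_s\mid\mathcal F_{s-1}]\|_2\le C/N .
$$

The variables $Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}]$ are martingale differences, so their sum has $L^2$ norm at most $C\sqrt{t/N}$. The conditional means and the remainders contribute at most $Ct/N$. ∎

### A.5 Proof of Theorem 4

We use a two-point testing argument. Put

$$
\ell=\lfloor\tfrac12\log_4(1/\varepsilon)\rfloor,\qquad B=\sum_{j=1}^\ell\omega(4^{-j}),\qquad \theta_*=192\,\varepsilon/B .
$$

For small $\varepsilon_0$ we have $\ell\ge1$, $B\ge1/4$ and $\theta_*4^\ell\le768\sqrt\varepsilon\le1$. Since $\omega$ is nondecreasing and $4^{-\ell-1}\le\sqrt\varepsilon$,

$$
\int_\varepsilon^1\frac{\omega(r)}r\,dr\le2\int_{\sqrt\varepsilon}^1\frac{\omega(r)}r\,dr\le2(1+B)\log4 .
$$

Hence $I(\varepsilon)\le CB$.

*Step 1: the nonlinearity.* For digits $\mathbf d\in\{-1,1\}^\ell$, set

$$
m(\mathbf d)=\sum_{j=1}^\ell4^{-j}d_j,\qquad
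F(m(\mathbf d))=\frac1{12}\sum_{j=1}^\ell(-1)^j4^{-j}\omega(4^{-j})\,d_j .
$$

Call the points $m(\mathbf d)$ nodes. If two nodes $m,m'$ first differ in digit $j$, then $|m-m'|\ge\frac43\,4^{-j}$. Therefore

$$
|F(m)-F(m')|\le\tfrac1{12}\cdot\tfrac83\,4^{-j}\omega(4^{-j})\le\tfrac16|m-m'|\,\omega(|m-m'|).
$$

Interpolate between consecutive nodes by rescaled copies of $3r^2-2r^3$, $r\in[0,1]$. Extend $F$ by constants beyond the extreme nodes. Then $F$ is continuously differentiable, and $F'$ vanishes at the nodes.

On a gap of length $h$ we have $|F'|\le1/4$ and $|F''|\le\omega(h)/h$. Since $\omega(r)/r$ is nonincreasing, $F'$ has modulus of continuity $\omega$ on each gap. Since $F'$ vanishes at the nodes, it has modulus $2\omega$ on $\mathbb R$. Thus $F$ is $\omega$-regular with bound 1.

*Step 2: the recursions.* Let $\mathsf X=\{1,\dots,n\}$ with $n=\lceil\varepsilon^{-2}\rceil$. Given arrays $Y^t\in\{-1,1\}^{n\times n}$, define

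$$
\psi_t(i,j,u)=\big(Y^t_{ij},\ F(u^{(1)})\big).
$$

The family consists of all choices of $Y^0,\dots,Y^{T-1}$, the later arrays being fixed. Assumption 2 holds with $\kappa=2$, $\beta_1=1/4$ and $\beta_k=0$ for $k\ge2$. The second coordinate of $u_{t+2}$ is the constant

$$
U_t=\frac1n\sum_{i=1}^nF\Big(\frac1n\sum_{j=1}^nY^t_{ij}\Big).
$$

We may suppose that the algorithm knows $F$. An evaluation then reveals one entry of one array.

*Step 3: two priors.* For $0\le\theta\le4^{-\ell}$, define a law $P_\theta$ on arrays with independent rows. For each row, draw digits $\mathbf d$ with probability proportional to $\exp\{\theta\sum_j(-4)^jd_j\}$. Then fill the row with independent signs of mean $m(\mathbf d)$.

The digits are independent, with means $(-1)^j\tanh(\theta4^j)$. So the mean of $F(m(\mathbf d))$ is

$$
\bar F_\theta=\frac1{12}\sum_{j=1}^\ell4^{-j}\omega(4^{-j})\tanh(\theta4^j).
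$$

We have $\bar F_0=0$. Since $\tanh r\ge\frac34r$ on $[0,1]$, also $\bar F_{\theta_*}\ge\theta_*B/16=12\varepsilon$. Finally, $|F|\le1/4$ and $|F'|\le1/4$ imply $\|U_t-\bar F_\theta\|_2\le n^{-1/2}\le\varepsilon$ when $Y^t\sim P_\theta$.

Under $\mathbb P_0$, let all $T$ arrays be independent with law $P_0$. Fix $t<T$, and obtain $\mathbb P_1$ by changing the law of $Y^t$ alone to $P_{\theta_*}$. Test between the two by checking whether the estimate of $U_t$ exceeds $6\varepsilon$. By Chebyshev's inequality, both error probabilities are at most $1/9$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the algorithm's transcript is at least 1.

*Step 4: information per evaluation.* Enlarge the transcript as follows. Just before the $16^j$th distinct entry of a row of $Y^t$ is revealed, where $1\le j\le\ell$, reveal the digit $d_j$ of that row. This cannot decrease the divergence.

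The choice of query depends only on the past transcript and on the algorithm's own randomness. Hence the conditional law of a row depends only on its revealed digits and entries. Suppose that these are $d_1,\dots,d_k$ and $y_1,\dots,y_r$. Then $r<16^{k+1}$ unless $k=\ell$. The remaining digits have the law $P^*_{\theta,y}$ of Lemma 12, with $y=\sum_{j\le k}4^{-j}d_j$. We use the notation of that lemma.

A new entry has conditional mean $y+E^*_{\theta,y}w\in[-1/3,1/3]$. Its derivative in $\theta$ is $\operatorname{Cov}^*_{\theta,y}(w,\Sigma)$, which is bounded by $C$ by Lemma 12. So the conditional log-odds of the entry under the two priors differ by at most $C\theta_*$.

When digit $j$ is revealed, we have $r=16^j-1$. Let $y$ be the sum over the first $j-1$ digits, and take $k=j$ in Lemma 12. The conditional log-odds of $d_j$ are

$$
2\theta(-4)^j+\log Z(\theta,y+4^{-j})-\log Z(\theta,y-4^{-j}).
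$$

For $|y'-y|\le4^{-j}$, Lemma 12 and (B.1) give

$$
|\partial_\theta\partial_{y'}\log Z(\theta,y')|=\big|\operatorname{Cov}^*_{\theta,y'}\big(\mathcal L'(y'+w),\Sigma\big)\big|\le Cr .
$$

Hence these log-odds differ under the two priors by at most $C\theta_*4^j$.

Two Bernoulli laws whose log-odds differ by $\eta$ have divergence at most $\eta^2/8$. So each entry contributes at most $C\theta_*^2$, and digit $j$ contributes at most $C\theta_*^216^j$. In a row with $r$ revealed entries, the revealed digits satisfy $\sum_j16^j\le2r$. Queries to other arrays contribute nothing.

Let $Q_t$ be the number of distinct entries of $Y^t$ that are queried. The chain rule for the divergence gives

$$
1\le C\theta_*^2\,\mathbb E_0Q_t .
$$

Therefore $\mathbb E_0Q_t\ge c\,\varepsilon^{-2}I(\varepsilon)^2$. The measure $\mathbb P_0$ does not depend on $t$, so we may sum over $t<T$. Some member of the family has expected cost at least the $\mathbb P_0$-average. ∎

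### A.6 Proof of Corollary 6

In this proof, constants may depend on $\delta$, $A$ and the bounds on $H$. We first allow arbitrary probability measures $\nu_t$ in place of $\phi_t$ in (4.1).

Put $\rho=1-\delta^2$. Since $B_t^a(x,\cdot)\ge\delta^2\nu_t$, all values $B^a_th(x)$ of a bounded function $h$ lie in one interval of length $\rho\operatorname{osc}h$. The assumptions on $H$ imply

$$
\min_a(z_a-z_a')\le H(z)-H(z')\le\max_a(z_a-z'_a). \tag{A.3}
$$

It follows that $\operatorname{osc}T_{t+1}\le\rho\operatorname{osc}T_t+2$, so $\operatorname{osc}T_t\le2/\delta^2$.

*Reduction to (1.1).* Fix $x_*\in\mathsf X$ and choose two smooth functions:

- a function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[-2/\delta^2,2/\delta^2]$ and constant near $\pm\infty$;
- a compactly supported function $\vartheta$ with $\vartheta(n,b)=b/n$ whenever $n\in[\delta,1/\delta]$ and $|b|\le(\|\chi\|_\infty+1)/\delta$.

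For $u=(n^a,b^a,n_*^a,b_*^a)_{a\le A}\in\mathbb R^{4A}$, put

$$
K(u)=H\big((\vartheta(n^a,b^a))_a\big),\quad K_*(u)=H\big((\vartheta(n_*^a,b_*^a))_a\big),\quad U=\chi\circ(K-K_*).
$$

Let the coordinates $n^a$ and $b^a$ of $\psi_t(x,x',u)$ be

$$
k^a(x',x)\qquad\text{and}\qquad k^a(x',x)\{U(u)+\tilde h_t(x',x)\}.
$$

Define the starred coordinates in the same way, with $x_*$ in place of $x$. By Lemma 11, $U$, $K_*$ and $\psi_t(x,x',\cdot)$ are $\omega$-regular with a common bound.

Since $U(0)=0$, induction gives

$$
U(u_t(x))=T_t(x)-T_t(x_*),\qquad K_*(u_{t+1}(x))=T_{t+1}(x_*)-T_t(x_*).
$$

Thus $\nu_tT_t=\nu_t[U,u_t]+\sum_{s=1}^t\nu_s[K_*,u_s]$. Accordingly, we define

$$
\hat\Lambda_t=\Pi_tU+\sum_{s=1}^t\Pi_sK_* .
$$

*Stability.* Let $v_r=\Phi_{s,r}v$, $v'_r=\Phi_{s,r}v'$ and $e_r=U\circ v_r-U\circ v'_r$. Then $\|v_{r+1}-v'_{r+1}\|_\infty\le C\nu_r|e_r|$. In particular, both $\|v_{s+1}-v'_{s+1}\|_\infty$ and $\|e_{s+1}\|_\infty$ are at most $C\|v-v'\|_{\nu_s}$.

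For $r>s$ we have $e_r(x_*)=0$, so $\|e_r\|_\infty\le\operatorname{osc}e_r$. Also, $\vartheta$ acts as an exact ratio on $v_{r+1}$ and $v_{r+1}'$. By (A.3), the function

$$
(K-K_*)\circ v_{r+1}-(K-K_*)\circ v'_{r+1}
$$

takes values in an interval of length $\rho\operatorname{osc}e_r$ that contains zero. Applying $\chi$ to both terms multiplies their difference pointwise by a number in $[0,1]$. Hence $\operatorname{osc}e_{r+1}\le\rho\operatorname{osc}e_r$. Assumption 2 therefore holds with $\beta_k\le C\rho^k$, whatever the measures $\nu_t$.

*The particle filter.* We use the standard time-uniform estimate for the bootstrap filter [10, Section 7.4]. Under the present bounds on $q$ and $g_t$, its output $\phi^N_t$ satisfies

$$
\sup_t\|\phi_t^Nh-\phi_th\|_2\le C\|h\|_\infty/\sqrt N \tag{A.4}
$$

for every bounded deterministic function $h$.

Let $u_t$ be the solution for $\nu_t=\phi_t$. Let $u_t^N$ be the solution for $\nu_t=\phi_t^N$, with one-step maps $\Phi^N_t$. Run Algorithm 1 with $\mu_t=\phi_t^N$ and fresh randomness. Conditionally on the whole filter, Theorem 2 gives

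$$
\|\Pi_tf-\phi^N_t[f,u^N_t]\|_2\le C/\sqrt N\qquad(f\in\{U,K_*\}).
$$

Put $\zeta_s=u_s-\Phi^N_{s-1}u_{s-1}$. By (A.4), $\mathbb E|\zeta_s(x)|^2\le C/N$ for every $x$. The function $\zeta_s$ is determined by the filter up to time $s-1$. Given that history, each filter particle at time $s$ has $\mu$-density at most $1/\delta$. Its normalized weight is at most $\delta^{-2}/N$. Consequently, $\mathbb E\|\zeta_s\|_{\phi^N_s}^2\le C/N$.

Apply (A.1) for the maps $\Phi^N_t$ to the sequence $u_t$. This gives $\mathbb E\|u_t-u_t^N\|^2_{\phi_t^N}\le C/N$. One more use of (A.4) yields

$$
\|\Pi_tf-\phi_t[f,u_t]\|_2\le C/\sqrt N\qquad(f\in\{U,K_*\}).
$$

An increment of $\hat\Lambda_t$ consists of three such terms, which proves the first claim. For the second, condition on the filter and apply Theorem 3 to $\sum_{s=1}^t\Pi_sK_*$ and Theorem 2 to $\Pi_tU$. ∎

### A.7 Proof of Corollary 7

In this proof, constants may depend on $A$ and $\kappa$. Take $\mu_t=\mu$ and $\psi_t(x,x',u)=(k_a(x,x')H(x',u))_{a\le A}$. This integrand is $\omega$-regular with bound $\sqrt A\kappa^2$.

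The map $\Phi$ is a $\gamma$-contraction for the norm $\sup_x\max_a|u_a(x)|$, with fixed point $(P_av)_a$. In that norm, $\Phi u-\Phi u'$ is also at most $\gamma\kappa\|u-u'\|_\mu$. So Assumption 2 holds with $\beta_k\le C\gamma^k$.

Let $T=\lceil(1-\gamma)^{-1}\log(2\kappa/\varepsilon)\rceil$. For $s\le T$, let $N_{(s)}$ be the least power of two that is at least $1\vee N\gamma^{T-s}$. Set $\hat v(x)=H(x,\hat u_{T+1}(x))$. By (A.2),

$$
\|\hat v(x)-v(x)\|_2\le\kappa\gamma^{T}+\frac C{\sqrt N}\sum_{k\ge0}\gamma^{k/2}\le\frac\varepsilon2+\frac C{(1-\gamma)\sqrt N}.
$$

Choose $N$ to be a sufficiently large multiple of $(1-\gamma)^{-2}\varepsilon^{-2}$. Then

$$
\sum_{s\le T}N_{(s)}\le\frac{2N}{1-\gamma}+2(T+1)\le C(1-\gamma)^{-3}\varepsilon^{-2}.
$$

The cost bound follows from Section 3.2.3. ∎

### A.8 Proof of Corollary 8

In this proof, constants may depend on $D$, $x_0$ and the stated bounds. Put $w(x)=1+|x|$. The moment condition gives, for $0\le j\le5D+15$ and $s\le T$,

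$$
\int p(x,x')\,w(x')^j\,dx'\le Cw(x)^j,\qquad \mathbb E\,w(X_s)^j\le CT^j .
$$

It also shows that all rewards and continuation values are bounded by a function $b=CTw\ge1$.

Take $\mu_t(dx)=\mu(dx)\propto w(x)^{-D-1}dx$. The transition density with respect to $\mu$ is $k(x,x')=Cp(x,x')w(x')^{D+1}$. For $t<T$, set

$$
\psi_t(x,x',u)=k(x,x')\max\{r_{T-t}(x'),\ u\wedge b(x')\}.
$$

Then $u_t$ is the continuation value at date $T-t$. The required value is $\max\{r_0(x_0),u_T(x_0)\}$.

Take $\omega\equiv1$, $G_t(x,x')=k(x,x')b(x')$ and $W=\lambda w^{D+3}$. Since $p$ is bounded,

$$
\int G_t(x,\cdot)^4\,W\,d\mu\le CT^4\lambda\int p(x,x')\,w(x')^{4D+10}\,dx'\le CT^4\lambda\,w(x)^{4D+12}.
$$

So Assumption 1 holds when $\lambda$ is a large multiple of $T^{4/3}$. In the same way, $V_t(x)^2\le CT^2\lambda^4w(x)^{5D+15}$.

Let $\pi_t$ be the law of $X_{T-t}$. By Jensen's inequality, $\Phi_t$ is 1-Lipschitz from $L^2(\pi_t)$ to $L^2(\pi_{t+1})$. Since $\pi_T$ is the point mass at $x_0$, (A.1) and (3.4) give

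$$
\|\hat u_T(x_0)-u_T(x_0)\|_2\le\frac C{\sqrt N}\sum_{t<T}\|V_t\|_{\pi_{t+1}}\le\frac{CT^C}{\sqrt N}.
$$

Take the least $N=2^L\ge2$ for which this is at most $\varepsilon$. The total cost is $O(TN\log^2N)$, as required. ∎

## Appendix B. Technical results

**Lemma 11.** *Consider the maps that satisfy the last two inequalities in (2.2) for some $G$. This class is closed under linear combinations and composition. It contains all twice continuously differentiable maps with bounded first and second derivatives.*

*Proof.* Closure under linear combinations is clear. The last assertion follows from $\omega(r)\ge r\wedge1$.

For a composition $f\circ g$, write $g(u\pm v)=\bar g\pm z$. Then $|z|\le C|v|$ and $|\bar g-g(u)|\le C|v|\,\omega(|v|)$. The second difference of $f\circ g$ is at most $C|z|\,\omega(|z|)+C|\bar g-g(u)|$. By (2.1), this is at most $C|v|\,\omega(|v|)$. The constants depend only on the bounds for $f$ and $g$. ∎

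For the next lemma, let $0\le k\le\ell$, $h=4^{-k}/3$, $|y|+h\le1/3$ and $0\le\theta\le4^{-\ell}$. Given signs $y_1,\dots,y_r$, put

$$
\mathcal L(m)=\sum_{i\le r}\log(1+y_im),\qquad w=\sum_{j=k+1}^\ell4^{-j}d_j,\qquad \Sigma=\sum_{j=k+1}^\ell(-4)^jd_j .
$$

Then $|w|\le h$. On $[-1/3,1/3]$ we have

$$
|\mathcal L''|\le4r,\qquad|\mathcal L'''|\le16r . \tag{B.1}
$$

Let $P^*_{\theta,y}$ be the law of the signs $d_{k+1},\dots,d_\ell$ with weights $\exp\{\theta\Sigma+\mathcal L(y+w)\}$. Let $Z(\theta,y)$ be the sum of these weights.

**Lemma 12.** *Suppose that $r\le16^{k+1}$ or $k=\ell$. Then every $\varphi\in C^2([-h,h])$ satisfies*

$$
|\operatorname{Cov}^*_{\theta,y}(\varphi(w),\Sigma)|\le C\big(\|\varphi'\|_\infty+h\|\varphi''\|_\infty\big).
$$

*Proof.* If $k=\ell$, the covariance is zero. Otherwise $rh^2\le2$. Write $\mathcal L(y+w)=\mathcal L(y)+aw+R(w)$ with $a=\mathcal L'(y)$. By (B.1), on $[-h,h]$,

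$$
|R|\le4,\qquad|R'|\le8/h,\qquad|R''|\le8/h^2 .
$$

Let $P^\circ$ be the law with weights $\exp(\theta\Sigma+aw)$. Under $P^\circ$ the digits are independent, with variances

$$
\sigma_j^2=\operatorname{sech}^2\big(a4^{-j}+\theta(-4)^j\big).
$$

Put $f=(\varphi-E^*_{\theta,y}\varphi(w))\,e^R$. Then $E^\circ f(w)=0$, so

$$
\operatorname{Cov}^*_{\theta,y}(\varphi(w),\Sigma)=\frac{\operatorname{Cov}^\circ(f(w),\Sigma)}{E^\circ e^{R(w)}} .
$$

The denominator is at least $e^{-4}$. Since $|\varphi-E^*_{\theta,y}\varphi(w)|\le2h\|\varphi'\|_\infty$, the bounds on $R$ give

$$
\|f'\|_\infty+h\|f''\|_\infty\le C\big(\|\varphi'\|_\infty+h\|\varphi''\|_\infty\big).
$$

Let $w^{j,\pm}$ be $w$ with $d_j$ set to $\pm1$. By independence,

$$
\operatorname{Cov}^\circ(f(w),d_j)=\tfrac12\sigma_j^2\,E^\circ\big[f(w^{j,+})-f(w^{j,-})\big]=\sigma_j^2\,4^{-j}\big(E^\circ f'(w)+\eta_j\big),
$$

where $|\eta_j|\le2\cdot4^{-j}\|f''\|_\infty$. Therefore

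$$
|\operatorname{Cov}^\circ(f(w),\Sigma)|\le\|f'\|_\infty\Big|\sum_{j=k+1}^\ell(-1)^j\sigma_j^2\Big|+2h\|f''\|_\infty .
$$

The function $\operatorname{sech}^2$ is 1-Lipschitz. So replacing $\sigma_j^2$ by $\operatorname{sech}^2(a4^{-j})$ changes the sum by at most $\theta\sum_{j\le\ell}4^j\le4/3$. The numbers $\operatorname{sech}^2(a4^{-j})$ lie in $[0,1]$ and are monotone in $j$, so their alternating sum has modulus at most 1. This completes the proof. ∎
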